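# On Optimal Switching Between Left Invariant Metrics and the Lie Groups on Which Finitely Many Switchings Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider driftless hybrid systems on a connected Lie group whose modes are left invariant Riemannian or sub-Riemannian structures. Switching is controlled and free of charge, the end points are fixed, and the cost is the control energy. We determine the groups on which finitely many switchings attain the optimal cost for every choice of modes and end points. Their Lie algebras are the semidirect products $\mathbb R\ltimes_B\mathbb R^{k}$ with $(B-\mu)(B+\nu)=0$ for some $\mu,\nu\ge0$, and the direct sums of an abelian algebra with the free two-step nilpotent algebra of rank three. On these groups $9m(m-1)/2$ switchings suffice for $m$ modes, independently of the dimension. Every other group carries an open set of pairs of Riemannian modes, each with an open set of end points, for which no finite number suffices. For a two-mode satellite on $SO(3)$ we find the exact cost ratio at which finite switching ceases to suffice.

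## I. Introduction

Left invariant optimal control problems reduce to Hamiltonian systems on the dual of a Lie algebra (see [1], [2]), and this has made it possible to count switchings on particular groups. Bounds are known on $SO(3)$ [3], on the Heisenberg and Cartan groups [4], [5], and on the free two-step nilpotent group of rank three [6], [7]. Each of these results concerns a fixed group and a polyhedral control set. Sussmann's theorem [8] gives a bound under bracket conditions on a given system. In the opposite direction, [9] constructs left invariant Finsler structures on a Carnot group of step five with shortest paths that switch infinitely often. Switching between several Finsler metrics is studied in [10] as navigation with tacking.

In hybrid optimal control, the Hybrid Minimum Principle [11], [12] compares trajectories with a prescribed sequence of modes. Taringoo and Caines [13] formulate this principle and a descent algorithm for left invariant systems with a prescribed number $L$ of switchings. Their satellite example has controlled switching between two sub-Riemannian structures on $SO(3)$, with $L=1$. This suggests a question which, to our knowledge, has not been considered: *on which Lie groups is nothing lost by prescribing a finite $L$, whatever the metrics may be?*

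In this paper we answer that question for driftless modes with quadratic cost and controlled, costless switching (Theorem 1). For two modes, either nine switchings always suffice, or there are modes and end points for which no finite number does. The first alternative holds on the three-dimensional Heisenberg group, on the solvable groups of real hyperbolic spaces, and on $\mathrm{Sol}$. The second holds on $SO(3)$, $SL(2,\mathbb R)$, $SE(2)$, the five-dimensional Heisenberg group and $\mathrm{Sol}\times\mathbb R$. We do not claim that the constant nine is optimal.

In the final section we return to the satellite of [13] and give a weight $c$ to the actuator shared by its two modes. Finitely many switchings suffice for every end point if and only if $c\le2$.

## II. Hybrid Systems on Lie Groups

Let $G$ be a connected Lie group of dimension $n$, with identity $e$ and Lie algebra $\mathfrak g$.

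**Definition 1.** A *mode* $q\in\{0,\dots,m-1\}$ is a subspace $D_q\subset\mathfrak g$ with an inner product $I_q$. It is *Riemannian* if $D_q=\mathfrak g$. A *hybrid input* consists of a piecewise constant function $q(t)$ and a bounded measurable control $u(t)\in D_{q(t)}$. Its trajectory and cost are given by
$$
\dot g=TL_g\,u,\qquad g(0)=e,\qquad J=\frac12\int_0^{t_f}I_{q(t)}(u,u)\,dt .
$$
We denote by $J^o(g;L)$ the infimum of $J$ over the inputs which reach $g$ at time $t_f$ with at most $L$ switchings.

Let $U_q$ be the unit ball of $I_q$, and let $d_L(g)$ be the infimum of the times needed to reach $g$ with $u(t)\in U_{q(t)}$ and at most $L$ switchings. Reparametrization and the Cauchy–Schwarz inequality give
$$
J^o(g;L)=d_L(g)^2/(2t_f).
$$
We therefore work with $d_L$.

**Definition 2.** A *relaxed control* takes its values in $U=\operatorname{conv}\bigcup_qU_q$. The infimum of the times needed to reach $g$ by a relaxed control is $d_*(g)$. A relaxed control attaining it is called *optimal*.

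Clearly $d_*\le d_L$, and $d_*$ is attained when finite, by Filippov's theorem [1]. Where stated, we assume:

***A1***: $D_0+\dots+D_{m-1}=\mathfrak g$.

Under ***A1*** we have $d_*=\inf_Ld_L<\infty$. Indeed, a relaxed control is a weak limit of piecewise constant controls with values in $\bigcup_q U_q$. The resulting small end point error is removed by a product $\exp v_0\cdots\exp v_{m-1}$ with small $v_q\in D_q$.

Define $A_q:\mathfrak g^*\to D_q\subset\mathfrak g$ by $I_q(A_q\lambda,v)=\langle\lambda,v\rangle$ for $v\in D_q$. This identifies modes with symmetric positive semidefinite maps $\mathfrak g^*\to\mathfrak g$. Put
$$
H_q(\lambda)=\tfrac12\langle\lambda,A_q\lambda\rangle,\qquad H=\max_qH_q .
$$
The support functions of $U_q$ and $U$ are $\sqrt{2H_q}$ and $\sqrt{2H}$.

For a real $k\times k$ matrix $B$, the algebra $\mathbb R\ltimes_B\mathbb R^k$ consists of an abelian ideal $\mathbb R^k$ and a further generator $e_0$, with $[e_0,y]=By$. Its simply connected group $G_B$ has coordinates $(s,y)\in\mathbb R\times\mathbb R^k$ in which the dynamics are
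$$
\dot s=a,\qquad \dot y=e^{sB}b,\qquad u=(a,b). \tag{1}
$$
We write $\mathfrak n$ for the six-dimensional free two-step nilpotent algebra on three generators.

**Lemma 1.** *Let $A_q^j\to A_q$. Suppose that, for the modes $A^j_q$, the point $g_j$ is reached in time $T_j$ with $u(t)\in U^j_{q(t)}$ and at most $L$ switchings. If $g_j\to g$, then $d_L(g)\le\liminf T_j$. The same holds on groups $G_{B_j}$ with $B_j\to B$, in the coordinates (1). Moreover, $d_L$ is attained when finite.*

*Proof.* Pass to a subsequence along which the sequence of modes is fixed, the durations and switching times converge, and the controls converge weakly-$*$. The sets $U_q$ are compact and convex and depend continuously on $A_q$, so the limit is admissible. Since the dynamics are linear in the control, the trajectories converge uniformly. ∎

## III. The Pontryagin Principle for the Relaxed System

We use the maximum convention; the minimum convention is obtained by replacing $\lambda$ with $-\lambda$. Set
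$$
\omega_\lambda(u,v)=\langle \operatorname{ad}^*_u\lambda,v\rangle=\langle\lambda,[u,v]\rangle,\qquad \mathfrak g_\lambda=\ker\omega_\lambda .
$$
When $H(\lambda)=\frac12$, a mode $q$ is called *active* if $H_q(\lambda)=\frac12$. The face of $U$ exposed by $\lambda$ is
$$
F(\lambda)=\{u\in U:\langle\lambda,u\rangle=1\}=\operatorname{conv}\{A_q\lambda: q\text{ active}\}.
$$

**Lemma 2** ([1], [2]). *Under **A1**, every optimal relaxed control has a Lipschitz adjoint curve $\lambda(t)\in\mathfrak g^*$ such that, almost everywhere,*
$$
\dot\lambda=\operatorname{ad}_u^*\lambda,\qquad H(\lambda)=\tfrac12,\qquad u\in F(\lambda). \tag{2}
$$

This is the maximum principle for the time optimal problem. The normalization is possible because $U$ is a neighbourhood of $0$.

**Lemma 3.** *If all modes are Riemannian, the value $u(t)$ in (2) determines $\lambda(t)$.*

*Proof.* The function $H$ is strictly convex. If $u\in F(\lambda)\cap F(\lambda')$ with $\lambda\ne\lambda'$, the midpoint $\bar\lambda$ satisfies $1=\langle\bar\lambda,u\rangle\le\sqrt{2H(\bar\lambda)}<1$. ∎

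## IV. The Classification

The following theorem is our main result. Its proof occupies the four subsections below.

**Theorem 1.** *For a connected Lie group $G$ the following are equivalent.*

*(a) For every pair of Riemannian modes and every $g\in G$, the infimum $\inf_LJ^o(g;L)$ is attained at a finite $L$.*

*(b) For every $m\ge2$ and every family of $m$ modes, Riemannian or not, $d_N=d_*$ on $G$, where $N=9m(m-1)/2$.*

*(c) For every $\lambda\in\mathfrak g^*$ we have $\operatorname{rank}\omega_\lambda\le2$ and*
$$
\langle\lambda,w\rangle\,\langle\lambda,[v,[v,w]]\rangle\ge0\qquad\text{for all } v\in\mathfrak g,\ w\in\mathfrak g_\lambda. \tag{3}
$$

*(d) For some $k\ge0$, either $\mathfrak g\cong\mathfrak n\oplus\mathbb R^k$, or $\mathfrak g\cong\mathbb R\ltimes_B\mathbb R^k$ with $(B-\mu)(B+\nu)=0$ for some $\mu,\nu\ge0$.*

*If these conditions fail, there is a nonempty open set of pairs of Riemannian modes with the following property. For all $g$ in an open set which depends on the pair and has $e$ in its closure, $d_L(g)>d_*(g)$ for every finite $L$.*

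### A. End Points Which Require a Sliding Arc

Consider two modes. Regard $H_0,H_1$ as left invariant functions on $T^*G\cong G\times\mathfrak g^*$, and let $X_0,X_1$ be their Hamiltonian vector fields. Put $u_q=A_q\lambda$ and $\eta_q=\operatorname{ad}^*_{u_q}\lambda$. Along $X_q$ the control is $u_q$ and $\dot\lambda=\eta_q$. Hence
$$
K:=X_0H_1=-X_1H_0=\langle\lambda,[u_0,u_1]\rangle .
$$
We are interested in covectors at which
$$
H_0=H_1=\tfrac12,\qquad K=0,\qquad X_0^2H_1<0,\qquad X_1^2H_0<0. \tag{4}
$$
These lie on singular extremals satisfying the strict generalized Legendre–Clebsch condition. Proving the optimality of such arcs by a field of extremals is a known method; see [1], [14]. We give the argument in full because we also need uniqueness and an open set of end points.

**Proposition 1.** *Suppose that two modes satisfy **A1** and that (4) holds at some $\lambda_0$. Then there is an open set of points $g$, with $e$ in its closure, at which $d_L(g)>d_*(g)$ for every $L$. The hypotheses persist under small perturbations of $A_0,A_1$.*

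*Proof.* *Step 1: the singular field.* At $z_0=(e,\lambda_0)$ we have $X_0K<0<X_1K$. Thus $X_0\ne X_1$ there, and so $u_0\ne u_1$. Both vectors pair to $1$ with $\lambda_0$, so they are linearly independent. The differentials $dH_0,dH_1$ vanish on $X_0$, whereas $dK$ does not. Therefore $dH_0,dH_1,dK$ are independent. This proves persistence, and shows that
$$
C=\{\lambda\in\mathfrak g^*:H_0=H_1=\tfrac12,\ K=0\}
$$
is a manifold of dimension $n-3$ near $\lambda_0$.

Since $(X_1-X_0)K>0$, the set $\Sigma=\{H_0=H_1,\ K=0\}\subset T^*G$ is a symplectic submanifold of codimension two near $z_0$. The Hamiltonian field of $H_0|_\Sigma$ is
$$
Y=(1-\alpha)X_0+\alpha X_1\ne0,\qquad \alpha=\frac{X_0K}{X_0K-X_1K}\in(0,1).
$$

*Step 2: a calibration.* At $z_0$ the vectors $X_0,X_1$ span an isotropic plane which projects injectively to $\mathfrak g$. Extend it to a Lagrangian subspace $\ell$ transverse to the fibre. Both $dH_0$ and $dH_1$ vanish on $\ell$. Hence $\ell'=\ell\cap\ker dK$ is Lagrangian in $T_{z_0}\Sigma$, and $\ell=\ell'\oplus\mathbb RX_0$.

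Choose Darboux coordinates on $\Sigma$ with $H_0$ as one coordinate. For $\lambda\in C$ near $\lambda_0$, let $\Lambda_\lambda$ be the affine subspace through $(e,\lambda)$ parallel to $\ell'$. It is Lagrangian in $\Sigma$ and lies in $\{H_0=\frac12\}$, so $Y$ is tangent to it. The points $e^{sX_0}z$, with $z\in\Lambda_\lambda$ and $s$ small, form a Lagrangian submanifold of $T^*G$. For $\lambda=\lambda_0$ its tangent space at $z_0$ is $\ell$.

By the inverse function theorem with parameters, this submanifold is the graph of a differential $d\varphi$ over a ball $W$ about $e$, where $W$ does not depend on $\lambda$ near $\lambda_0$. The parameter $s$ becomes a smooth function on $W$. On the graph,
$$
H_0=\tfrac12,\qquad H_1=\tfrac12+\tfrac12s^2\,X_0^2H_1(z)+O(s^3).
$$
After shrinking the neighbourhoods, $H_1<\frac12$ wherever $s\ne0$.

Let $V_0,V_1,V$ be the projections of $X_0,X_1,Y$ along the graph, the last being defined on $\{s=0\}$. Every relaxed velocity $v$ in $W$ satisfies $d\varphi(v)\le1$. Equality requires $v=V_0$ where $s\ne0$, and requires $v$ to lie on the segment from $V_0$ to $V_1$ where $s=0$. We have $ds(V_0)=1$, and $V$ is the only point of that segment at which $ds$ vanishes.

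*Step 3: uniqueness.* For $t_1,t_2,t_3\in(0,\varepsilon)$, let $\gamma$ follow $V_0$ for time $t_1$, arriving at $e$, then $V$ for time $t_2$, and then $V_0$ for time $t_3$. Take $\varepsilon$ so small that all relaxed trajectories from $\gamma(0)$ stay in $W$ for time $3\varepsilon$.

Along $\gamma$ we have $d\varphi(\dot\gamma)=1$, so $\gamma$ is optimal. Any other optimal trajectory with the same ends satisfies this equality almost everywhere. Along it, $\dot s=1$ where $s\ne0$, and $\dot s=0$ almost everywhere on $\{s=0\}$. Thus $s$ is nondecreasing from $-t_1$ to $t_3$, and the trajectory coincides with $\gamma$.

On the middle arc the control lies strictly between $u_0$ and $u_1$. Since the exposed face meets $U_q$ only at $u_q$, this control lies outside $U_0\cup U_1$. Put $g=\gamma(0)^{-1}\gamma(t_1+t_2+t_3)$. As $d_L(g)$ is attained when finite, uniqueness gives $d_L(g)>d_*(g)$.

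*Step 4: openness.* The point $g$ determines its optimal control $u$, and hence $t_1,t_2,t_3$. It determines $A_0\lambda=u(t_1^-)$. It also determines $A_1\lambda$, because the line through $u(t_1^-)$ and $u(t_1^+)$ meets $U$ exactly in $F(\lambda)$. By ***A1*** the map $A_0+A_1$ is invertible, so $g$ determines $\lambda$.

Thus $(\lambda,t_1,t_2,t_3)\mapsto g$ is a continuous injection between manifolds of dimension $n$. Its image is open by invariance of domain, and $g\to e$ as the $t_i$ tend to zero. ∎

**Lemma 4.** *If (c) fails, some pair of Riemannian modes satisfies (4).*

*Proof.* Differentiating $K$ along $X_0$ gives
$$
X_0^2H_1=\langle\lambda,[u_0,[u_0,u_1]]\rangle-\langle\eta_1,A_0\eta_0\rangle+\langle\eta_0,A_1\eta_0\rangle. \tag{5}
$$
The formula for $X_1^2H_0$ is obtained by exchanging the indices.

We first choose $\lambda,u_0,u_1$ with $\langle\lambda,u_q\rangle=1$ and $\omega_\lambda(u_0,u_1)=0$, and then choose the modes. Both $\eta_0$ and $\eta_1$ lie in the annihilator $u_q^\perp$, and $\mathfrak g^*=\mathbb R\lambda\oplus u_q^\perp$. Any positive definite form on $u_q^\perp$ extends to a positive definite $A_q$ with $A_q\lambda=u_q$: declare $\lambda$ to be a unit vector orthogonal to $u_q^\perp$.

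*Case 1: $\operatorname{rank}\omega_\lambda\ge4$.* Take $u_0\notin\mathfrak g_\lambda$ with $\langle\lambda,u_0\rangle=1$. Take $u_1\notin\mathbb Ru_0+\mathfrak g_\lambda$ with $\omega_\lambda(u_0,u_1)=0$, and add a multiple of $u_0$ to obtain $\langle\lambda,u_1\rangle=1$. Then $\eta_0,\eta_1$ are independent. Prescribe their Gram matrices for $A_0$ and $A_1$ to be, respectively,
$$
\begin{pmatrix}2R^2&R\\R&1\end{pmatrix},\qquad\begin{pmatrix}1&R\\R&2R^2\end{pmatrix}.
$$
Each second derivative in (4) is then a constant minus $R$, and is negative for large $R$.

*Case 2: (3) fails.* Rescale $w$ so that $\langle\lambda,w\rangle=1$. Subtract a multiple of $w$ from $v$ so that $\langle\lambda,v\rangle=0$; this does not change $\langle\lambda,[v,[v,w]]\rangle<0$. Set $u_0=w+v$ and $u_1=w-v$. Then $K=0$, $\eta_1=-\eta_0$, and
$$
X_0^2H_1=X_1^2H_0=2\langle\lambda,[v,[v,w]]\rangle+\langle\eta_0,(A_0+A_1)\eta_0\rangle .
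$$
This is negative if each $A_q$ is small enough on $u_q^\perp$. ∎

### B. The Lie Algebras Satisfying (c)

The algebras with $\operatorname{rank}\omega_\lambda\le2$ for all $\lambda$ were listed by Arnal, Cahen and Ludwig [15]; see also [16]. With the additional condition (3), a short direct argument is available.

**Lemma 5.** *Condition (c) implies (d).*

*Proof.* Assume that $\mathfrak g$ is not abelian. The forms $\omega_\lambda$ make up a linear space of decomposable two-forms. The planes in $\mathfrak g^*$ which they define therefore meet pairwise nontrivially, so they share a line or lie in a three-dimensional space $E$. In the latter case, the forms in a proper subspace of $\Lambda^2E$ again have a common factor. Two cases remain.

*Case 1: all $\omega_\lambda$ have a common factor $\theta\ne0$.* Then $\mathfrak h=\ker\theta$ is an abelian subalgebra. Choose $e_0$ with $\theta(e_0)=1$, and put $\chi(y)=\theta([e_0,y])$ for $y\in\mathfrak h$. If $\chi=0$, then $\mathfrak h$ is an ideal. Otherwise the Jacobi identity gives $\chi(y)[e_0,y']=\chi(y')[e_0,y]$. Hence $[e_0,y]=\chi(y)Z$ for some $Z$ with $\theta(Z)=1$, and $\ker\chi\oplus\mathbb RZ$ is an abelian ideal of codimension one. Either way, $\mathfrak g\cong\mathbb R\ltimes_B\mathbb R^k$ for some $B$.

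In this presentation take $v=e_0$ and $w\in\mathbb R^k$ in (3). For every covector $p$ on $\mathbb R^k$ we obtain
$$
\langle p,Bw\rangle=0\ \Longrightarrow\ \langle p,w\rangle\langle p,B^2w\rangle\ge0 .
$$
Thus $w,Bw,B^2w$ are never independent, and the minimal polynomial of $B$ has degree at most two. A scalar $B$ satisfies (d). Otherwise write $B^2=c_1B+c_0$, choose $w$ with $w,Bw$ independent, and let $p$ take the values $1,0$ on these vectors. This gives $c_0\ge0$, so the roots of the minimal polynomial are real and of the form $\mu\ge0\ge-\nu$.

*Case 2: the forms $\omega_\lambda$ fill $\Lambda^2E$.* The centre $\mathfrak z$ is the annihilator of $E$. Choose a basis $e_1,e_2,e_3$ modulo $\mathfrak z$. The brackets
$$
f_1=[e_2,e_3],\qquad f_2=[e_3,e_1],\qquad f_3=[e_1,e_2]
$$
are independent. Write $f_i\equiv\sum_jM_{ij}e_j$ modulo $\mathfrak z$. The Jacobi identity $\sum_i[f_i,e_i]=0$ says that $M$ is symmetric. After rotating the basis, $M=\operatorname{diag}(M_1,M_2,M_3)$, with the entries in any desired order. If $M=0$, then $\mathfrak g\cong\mathfrak n\oplus\mathbb R^k$.

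Suppose $M\ne0$. We can arrange that either $M_1=0\ne M_3$ or $M_1M_3>0$. Let $\lambda$ take the values $1,0,0$ on $f_1,f_2,f_3$. Then
$$
\mathfrak g_\lambda=\mathbb Re_1+\mathfrak z,\qquad\langle\lambda,[e_2,[e_2,e_1]]\rangle=-M_3 .
$$
If $M_1=0$, then $f_1$ is central, and we choose $w=e_1+tf_1$ with $\langle\lambda,w\rangle=M_3$. If $M_1M_3>0$, we choose $w=f_1$. With $v=e_2$, the product in (3) equals $-M_3^2$ or $-M_1M_3$ respectively, a contradiction. ∎

### C. The Semidirect Products

**Proposition 2.** *Let $(B-\mu)(B+\nu)=0$ with $\mu,\nu\ge0$. For any $m$ modes on $G_B$ we have $d_{4m(m-1)}=d_*$.*

*Proof.* *Step 1: reduction to generic data.* We claim that it suffices to treat the case in which:

- $\mu,\nu>0$ and $\mu/\nu$ is irrational;
- the modes are Riemannian and the numbers $H_q(ds)$ are distinct;
- the end point has $s\ne0$.

If $(\mu,\nu)\ne(0,0)$, then $B$ is diagonalizable and we perturb its eigenvalues. If $B^2=0$, we add $\operatorname{diag}(\varepsilon,-\sqrt2\,\varepsilon)$ to each Jordan block of size two, and $\varepsilon$ to each block of size one. Next we increase each $A_q$ by a suitable small positive definite map. An optimal relaxed control for the original data remains admissible, and its end point moves only slightly. A short additional arc makes $s\ne0$. The claim now follows from Lemma 1.

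Let $u=(a,b)$ be optimal on $[0,T]$ for such data. By (2), for a constant covector $p$ on $\mathbb R^k$,
$$
\lambda(t)=\big(\rho(t),\,p\circ e^{s(t)B}\big),\qquad\dot\rho=-\langle\lambda,Bb\rangle. \tag{6}
$$
The range $[s_-,s_+]$ of $s(t)$ is a nondegenerate interval.

*Step 2: monotonicity.* Suppose that $(0,b)\in F(\lambda(t))$ at some time $t$, and put $f(\sigma)=\langle p,e^{\sigma B}b\rangle$. For every $\tau$,
$$
f(s(\tau))=\langle\lambda(\tau),(0,b)\rangle\le1=f(s(t)).
$$
Thus $f$ attains its maximum over $[s_-,s_+]$ at $s(t)$. But $f''=(\mu-\nu)f'+\mu\nu f$, so $f'(s(t))=0$ would make $s(t)$ a strict local minimum. We conclude that
$$
(0,b)\in F(\lambda(t))\ \Longrightarrow\ \langle\lambda(t),Bb\rangle\ne0\ \text{ and }\ s(t)\in\{s_-,s_+\}. \tag{7}
$$

This has two consequences. First, $s$ is not constant on any time interval. On such an interval $\rho$ would be constant, by continuity and the strict convexity of $H$, contrary to (6) and (7).

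Second, if $s_-<s(t)<s_+$, the component $a$ has one strict sign on the compact convex set $F(\lambda(t))$. By upper semicontinuity of $F$, the same sign holds at nearby times. So $s$ crosses each interior level strictly monotonically, in a direction determined by $\lambda(t)$.

*Step 3: the curve $t\mapsto(\rho(t),s(t))$ is injective on $(0,T)$.* Suppose that an interior level is met at three consecutive times $0<t_1<t_2<t_3\le T$. The directions at $t_1$ and $t_2$ are opposite, so $\lambda(t_1)\ne\lambda(t_2)$. The elements $g(t_1)^{-1}g(t_2)$ and $g(t_2)^{-1}g(t_3)$ lie in the abelian subgroup $\{s=0\}$. Exchanging these two pieces of the control therefore gives another optimal control. By Lemma 3 its adjoint curve jumps at $t_1$, which contradicts Lemma 2.

Hence each interior level is met at most twice in $(0,T]$, and two meetings have different values of $\lambda$. If an extreme level were met twice in $(0,T)$, then nearby interior levels would be met at least three times, since $s$ is not constant on any interval. Injectivity follows.

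*Step 4: counting.* Fix $q\ne r$. We show that $H_q=H_r=\frac12$ has at most eight solutions $(\rho,s)$. Write
$$
\lambda=\rho\,ds+\zeta_1p_1+\zeta_2p_2,\qquad\zeta_1=e^{\mu s},\quad\zeta_2=e^{-\nu s},
$$
where $p=p_1+p_2$ is the eigenspace decomposition. The equation $H_q=\frac12$ becomes $\rho^2+l_q\rho+k_q=0$. Here $l_q$ is a linear form in $\zeta$, and $k_q$ is $-1/(2H_q(ds))$ plus a quadratic form in $\zeta$. At a common root of the equations for $q$ and $r$, the resultant
$$
R=(k_q-k_r)^2-l_q(l_q-l_r)(k_q-k_r)+k_q(l_q-l_r)^2
$$
vanishes.

The polynomial $R(\zeta)$ involves only the nine monomials of degrees $0$, $2$ and $4$. Its constant term is nonzero because $H_q(ds)\ne H_r(ds)$. As $\mu/\nu$ is irrational, $R$ is a nontrivial combination of at most nine distinct real exponentials in $s$. By repeated use of Rolle's theorem it has at most eight real zeros, counted with multiplicity. If one value of $s$ gives two common roots $\rho$, then $l_q=l_r$ and $k_q=k_r$ there, and the zero is at least double. This proves the count.

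By Step 3 there are at most $8\binom m2$ times in $(0,T)$ at which two modes are active. Between these times a single fixed mode $q$ is active, and $u=A_q\lambda\in U_q$. ∎

### D. The Free Two-Step Algebra of Rank Three

The motion of the adjoint curve in an affine plane, used below, also underlies [7] and [17]. For sharper forms of Step 1 with three generators, see [6], [7].

**Proposition 3.** *For any $m\ge2$ modes on the simply connected group with Lie algebra $\mathfrak n\oplus\mathbb R^k$, we have $d_{9m(m-1)/2}=d_*$.*

*Proof.* By Lemma 1 we may increase the $A_q$ slightly and assume that the modes are Riemannian. Let $u$ be optimal on $[0,T]$, with adjoint curve $\lambda$. With $x(t)=\int_0^tu$, the end point is
$$
g(T)=\exp\Big(x(T)+\frac12\int_0^T[x,dx]\Big). \tag{8}
$$

*Step 1: $\lambda$ is constant.* Then $u(t)$ is a convex combination of the fixed vectors $A_q\lambda\in U_q$, with $q$ active. By weak approximation and Lemma 1, it is enough to replace each piecewise constant control with these values by one with few arcs, the same duration and the same end point.

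Fix $q$, and fix the durations of all arcs in the other modes. By (8), the total duration and the end point depend on the durations of the $q$-arcs only through $m$ linear forms. These are their sum and, for each $r\ne q$, their sum weighted by the time previously spent in mode $r$. By Carathéodory's theorem for cones, the same values are obtained with at most $m$ nonzero $q$-arcs. Treating each mode in turn leaves at most $m^2$ arcs, and $m^2-1\le9m(m-1)/2$.

*Step 2: $\lambda$ is not constant.* The restriction of $\lambda(t)$ to the centre is constant, so $\omega=\omega_{\lambda(t)}$ is a constant form of rank two. Its kernel $\mathfrak k$ is spanned by the centre and one further vector, and is therefore abelian. Put $\iota v=\omega(v,\cdot)$. Then $\dot\lambda=\iota u$, so $\lambda(t)$ stays in the affine plane $O=\lambda(0)+\iota(\mathfrak g)$.

By strict convexity there is $\lambda_c\in O$ with $H(\lambda_c)<\frac12$. Each set $E_q=O\cap\{H_q=\frac12\}$ is an ellipse enclosing $\lambda_c$. Orient $O$ by the area form $\Omega(\iota v,\iota v')=\omega(v,v')$. For $\lambda\in O\cap\{H=\frac12\}$ and $v\in F(\lambda)$,
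$$
\Omega(\lambda-\lambda_c,\iota v)=\langle\lambda-\lambda_c,v\rangle\ge1-\sqrt{2H(\lambda_c)}>0 .
$$
Hence the polar angle $\theta$ of $\lambda(t)$ about $\lambda_c$ is an increasing bi-Lipschitz function of $t$. We take $\theta\in[0,\Theta]$ as the parameter, so that $\lambda(\theta)$ is $2\pi$-periodic.

For $q$ active, let $r_q(\theta)>0$ be the angular velocity of $\iota A_q\lambda$. Call a measurable probability vector $\beta(\theta)$ supported on the active modes a *weight*. Every weight defines a relaxed control $dx/dt\in F(\lambda(\theta))$ by
$$
dt=\sum_q\frac{\beta_q}{r_q}\,d\theta,\qquad dx=\sum_q\frac{\beta_q}{r_q}A_q\lambda\,d\theta .
$$
The given control $u=\sum\alpha_qA_q\lambda$ corresponds to $\beta_q=\alpha_qr_q/\dot\theta$.

Since $\iota A_q\lambda$ is tangent to $E_q$, every weight satisfies $\iota x(\theta)=\lambda(\theta)-\lambda(0)$. Write $x=\xi+\kappa$, with $\kappa\in\mathfrak k$ and $\xi$ in a fixed complement. Then $\xi(\theta)$ is an affine function of $\lambda(\theta)$, the same for all weights. Since $\mathfrak k$ is abelian, integration by parts gives
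$$
\int[x,dx]=\int[\xi,d\xi]+2\int[\xi,d\kappa]+[\kappa(\Theta),\xi(\Theta)].
$$
Consequently the duration and the end point depend on $\beta$ only through the integrals
$$
\int_0^\Theta\beta_q\,\big(1,\ A_q\lambda,\ [\xi,(A_q\lambda)_{\mathfrak k}]\big)\frac{d\theta}{r_q}, \tag{9}
$$
where the subscript $\mathfrak k$ denotes the component in $\mathfrak k$.

*Step 3: $\Theta<4\pi$.* Suppose otherwise. Replace $\beta(\theta)$ and $\beta(\theta+2\pi)$ by their average, for $0\le\theta<2\pi$. By periodicity this preserves (9). We obtain an optimal control which begins with two copies of one control $v:[0,P]\to U$.

By (8), $v$ produces $\exp(w+z)$, where $w=\int_0^Pv$ and $z$ is central. The control $v(2t/3)$ on $[0,3P/2]$ produces $\exp(\frac32w+\frac94z)$. The control $v(P-2t)$ on $[0,P/2]$ produces $\exp(\frac12w-\frac14z)$. Together they take time $2P$, and
$$
\exp\big(\tfrac32w+\tfrac94z\big)\exp\big(\tfrac12w-\tfrac14z\big)=\exp(w+z)^2 .
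$$
So they can replace the two copies of $v$ without loss of optimality.

Let $\bar\lambda(t)$ be the adjoint curve of $v$. By Lemma 3, the new adjoint curve begins with $\bar\lambda(2t/3)$. Both curves satisfy (2), which forces $\dot{\bar\lambda}=0$. This is impossible, since $\bar\lambda$ makes a full turn.

*Step 4: coinciding ellipses.* Group the modes into classes with the same ellipse. Except at the finitely many intersections of distinct ellipses, the active modes form exactly one class. We remove the mixing within each class by the classical argument of the Markov moment problem [18]. By Lemma 1 we may first replace $\beta$ with $(1-\varepsilon)\beta+\varepsilon\beta^0$, where $\beta^0$ is uniform on the active modes. Optimality is not used again.

Fix a class, and let $S$ be the set of angles at which it is active. Let $\psi$ be the eccentric angle of its ellipse. It is a smooth increasing function of $\theta$ with $\psi(\theta+2\pi)=\psi(\theta)+2\pi$, so it ranges over an interval of length less than $4\pi$. The field $\iota A_q\lambda$ is the Hamiltonian field of the quadratic function $H_q|_O$, so it advances $\psi$ at a constant rate. Thus $d\theta/r_q$ is a constant multiple of $d\psi$. On $S$, both $\lambda$ and $\xi$ are affine in $(\cos\psi,\sin\psi)$. For $q$ in the class, the integrals (9) are therefore determined by the moments
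$$
\int_S\beta_q\,p(\psi)\,d\psi,\qquad p\text{ a trigonometric polynomial of degree at most }2 .
$$

Among the weights on $S$ with the given moments, choose one maximizing $\sum_q q\int_S\beta_q\psi\,d\psi$. It exists by weak-$*$ compactness. The maximal value is a concave function of the moments. Since the given weight has $\beta_q\ge\varepsilon/m$ on $S$ for all $q$ in the class, its moments lie in the relative interior of the domain of this function. A supergradient therefore exists there.

Hence there are trigonometric polynomials $p_q$ of degree at most two such that our maximizer also maximizes $\sum_q\int_S\beta_q\,(q\psi-p_q(\psi))\,d\psi$ among all weights. Almost everywhere, it is supported on the modes for which $q\psi-p_q(\psi)$ is largest.

For $q\ne r$, the derivative of $(q-r)\psi-p_q+p_r$ is a nonzero trigonometric polynomial of degree at most two. It has at most eight zeros in an interval of length less than $4\pi$. So $q$ and $r$ tie at most nine times, and away from ties the new weight selects a single mode.

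A switching can now occur only at a tie or at an intersection of distinct ellipses. A pair of modes with the same ellipse contributes at most nine ties. A pair with distinct ellipses has at most four intersection points, each passed at most twice. The total is at most $9\binom m2$. ∎

*Proof of Theorem 1.* Condition (b) implies (a), since $d_*\le d_L$ for all $L$. If (c) fails, Lemma 4 and Proposition 1 give the last assertion of the theorem, and (a) fails because $d_*=\inf_Ld_L$. Thus (a) implies (c). By Lemma 5, (c) implies (d).

Propositions 2 and 3 show that (d) implies (b) when $G$ is simply connected. In general, lift an optimal relaxed trajectory to the universal cover. Replace it there by a trajectory with the same ends, at most $N$ switchings and no greater duration, and project back to $G$. ∎

*Remark.* In dimension three, condition (d) allows exactly the algebras $\mathbb R\ltimes_B\mathbb R^2$ in which, up to similarity and scaling, $B$ is zero, a nilpotent Jordan block, the identity, or $\operatorname{diag}(1,-\nu)$ with $\nu\ge0$. The group $\mathrm{Sol}$ has $B=\operatorname{diag}(1,-1)$. For $\mathrm{Sol}\times\mathbb R$ we have $B=\operatorname{diag}(1,-1,0)$, whose minimal polynomial is cubic, so (3) fails by the proof of Lemma 5. Thus the property is not preserved by taking a product with a line.

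## V. Satellite Example

Let $G=SO(3)$, with $[e_1,e_2]=e_3$, $[e_2,e_3]=e_1$ and $[e_3,e_1]=e_2$. For $c>0$ consider the modes
$$
\begin{aligned}
D_0&=\operatorname{span}(e_1,e_2),& I_0(v,v)&=c\,v_1^2+v_2^2,\\
D_1&=\operatorname{span}(e_1,e_3),& I_1(v,v)&=c\,v_1^2+v_3^2 .
\end{aligned}
$$
They satisfy ***A1***. The example of [13] is the case $c=1$.

**Theorem 2.**

*(i) If $c>2$, there is an open set of end points, with $e$ in its closure, at which $d_L>d_*$ for every $L$.*

*(ii) If $c=2$, one switching suffices for every end point: $d_1=d_*$.*

*(iii) If $c<2$, then for every $g$ there is a finite $L$ with $d_L(g)=d_*(g)$.*

*Proof.* Here $\dot\lambda=\lambda\times u$, so $|\lambda|$ is conserved, and
$$
2H_0=\frac{\lambda_1^2}{c}+\lambda_2^2,\qquad 2H_1=\frac{\lambda_1^2}{c}+\lambda_3^2,\qquad K=\Big(1-\frac2c\Big)\lambda_1\lambda_2\lambda_3 .
$$
Also $X_1\lambda_1=-X_0\lambda_1=\lambda_2\lambda_3$. A solution of (2) is an integral curve of $(1-\alpha(t))X_0+\alpha(t)X_1$ with $0\le\alpha\le1$. Along it, $\frac d{dt}(H_1-H_0)=K$.

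(i) At $\lambda=(0,1,1)$ we have $H_0=H_1=\frac12$, $K=0$ and $X_0^2H_1=X_1^2H_0=2/c-1<0$. Proposition 1 applies.

(ii) Now $K\equiv0$, so $X_0$ and $X_1$ commute and $H_1-H_0$ is constant along extremals. If this constant is nonzero, there is no switching. If it is zero, follow $X_0$ for time $\int(1-\alpha)\,dt$ and then $X_1$ for time $\int\alpha\,dt$. Both flows preserve $H_0=H_1=\frac12$. The new input is therefore admissible, and it has the same duration and end point.

(iii) Consider an optimal relaxed control. If the $C^1$ function $(H_1-H_0)(\lambda(t))$ has only simple zeros, there are finitely many switchings. At a zero which is not simple, either $\lambda_2=\lambda_3=0$ or $\lambda=(0,\pm1,\pm1)$.

In the first case, $|(\dot\lambda_2,\dot\lambda_3)|$ is bounded by a constant multiple of $|(\lambda_2,\lambda_3)|$. By Gronwall's inequality $\lambda_2=\lambda_3=0$ throughout, and the control stays in $U_0$.

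In the second case $|\lambda|^2=2$, and at all times
$$
1=2H\ge H_0+H_1=1+\Big(\frac1c-\frac12\Big)\lambda_1^2 .
$$
Hence $\lambda_1\equiv0$. On $\{\lambda_1=0\}$ the fields $X_q$ do not depend on $c$, so the trajectory is also an extremal for the weight $2$. Rearrange it as in (ii). The result has the same duration and end point, and has unit speed for the weight $2$. The $e_1$-component of its control is $\lambda_1/2$, which is not identically zero because $X_q\lambda_1\ne0$ initially. Its length for the weight $c<2$ is therefore strictly less than its duration. This contradicts optimality, so the second case does not occur. ∎
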